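# A Gap Theorem for Distributed Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider synchronous coordination games with finite-state observations and $\omega$-regular objectives, which may be unobservable. By the Retraction Theorem of Berwanger, Mathew and Ramanujam, a winning strategy whose distributed states have bounded size can be replaced by a finite-state one. We ask how slowly distributed states can grow when no bound exists. We show that every solvable $n$-player game is of exactly one of three kinds: it has a finite-state winning strategy; or its distributed states must grow, but may do so arbitrarily slowly; or they must reach size $(1-o(1))\sqrt{(2/n)\log_2 t}$ within $t$ rounds. The second kind occurs for Büchi objectives and never for safety objectives. The constant $\sqrt{2/n}$ is optimal for every $n\ge2$.

## 1 Introduction

Distributed synthesis asks for strategies with which several players, each seeing part of a play, jointly enforce a specification. The problem is undecidable [11, 12], and a solvable game may have no computable solution [10]. Much work has therefore gone into conditions under which finite memory is enough. Some restrict the architecture [8]. Others restrict the states of knowledge that can arise [2].

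Berwanger, Mathew and Ramanujam [1] place the condition on the strategy. They group its nodes into *distributed states*, or *d-states*, by linking two nodes whenever some player may confuse them. Their Retraction Theorem turns a winning strategy with d-states of bounded size into a finite one. Bollig et al. [4] recently used the argument, again for components of bounded size, to solve synthesis problems over unreliable links.

What happens just beyond this hypothesis? A strategy that is not finite-state reaches at least $t$ nodes within $t$ rounds. This says nothing about the size of its d-states, since a clock, or any other memory common to all players, does not enlarge them. Could some game require d-states of size $\log\log t$, say, and no more?

We show that it cannot. For $n$ players there is a threshold
$$\theta_n(t)=\sqrt{(2/n)\log t},$$
where logarithms are binary. If one winning strategy stays below a fixed fraction of $\theta_n(t)$, smaller than one, for infinitely many $t$, then the game can be won with arbitrarily slow growth. For a safety objective it can then be won with finite memory (Theorem 4). The threshold does not depend on the size of the game, and it is sharp, including the constant, for every $n\ge2$ (Theorem 8).

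This determines how much growth the Retraction Theorem tolerates. For safety objectives, "bounded" can be relaxed to "at most $(1-\varepsilon)\theta_n$", but not to "at most $(1+\varepsilon)\theta_n$". For Büchi objectives it cannot be relaxed to any nondecreasing unbounded function (Proposition 9). We also find the corresponding threshold for the private memory of the players (Theorem 11).

We know of no earlier study of this growth rate. Berwanger and van den Bogaard [3] study the computational resources needed to execute a distributed strategy. Hansen, Ibsen-Jensen and Koucký [9] measure memory as a function of time in stochastic games, where arbitrarily slow growth also occurs. Gaps obtained by pumping are familiar from space complexity [13] and from distributed graph algorithms [6].

Our pumping argument combines Büchi's summaries of paths [5], the erasure of cycles of Ehrenfeucht and Mycielski [7], and homomorphisms between knowledge states as in [2]. Our examples use the familiar device of forcing agreement along chains of indistinguishable histories [3, 4]. The main new construction stores almost $nk^2/2$ readable and writable bits in a d-state with $k$ nodes. It relies on a feature noted in [1]: confusability of nodes need not be transitive.

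## 2 The Model

We use the model of [1]. In each round, every player $i\in\{1,\dots,n\}$ chooses an action from a finite set $A^i$, and Nature then chooses a direction from a finite set $D$. A *history* is a finite sequence of such moves. A finite Mealy machine $M^i$ reads the moves and gives player $i$ one observation per round. We write $\tau\sim^i\tau'$ if two histories give him the same sequence of observations. The objective is a nondeterministic parity tree automaton $\mathcal W$ reading $D$-trees labelled with action profiles. It is a *safety* objective if a run is accepting exactly when all its states lie in a designated set. Strategies are deterministic.

An *annotated structure* $S$ has a set of nodes, all reachable from an initial node $v_0$. Each node $v$ has a successor $v\cdot d$ for every $d\in D$, an action profile $f(v)$, and a label $\rho(v)$. Labels range over the finite set $L$ of tuples of states of $M^1,\dots,M^n,\mathcal W$. The label of $v_0$ consists of the initial states, and the labels of each node and its successors obey the transitions of these automata. Thus $\rho(v)$, $f(v)$ and $d$ determine the observation $\beta^i(v,d)$, and each node has a priority.

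The histories *of* $S$ are those traced by paths from $v_0$. We put $u\approx^i v$ if two histories $\tau\sim^i\tau'$ of $S$ end at $u$ and $v$. The structure is *uniform* if $u\approx^i v$ implies $f^i(u)=f^i(v)$. A uniform structure is a *witness* if, on every infinite path from $v_0$, the least priority seen infinitely often is even. A game is solvable if and only if it has a witness, and it has a finite-state winning strategy if and only if it has a finite witness [1, Section 3].

A *d-state* is a connected component of $\bigcup_i\approx^i$. We define the *growth* of $S$ by
$$w_S(t)=\max\{|\kappa| : \kappa\text{ is a d-state containing a node reachable in at most }t\text{ rounds}\}.$$
This value may be infinite. The Retraction Theorem says that a game with a witness of bounded growth has a finite witness.

## 3 Covers and Rewinding

A *cover* of an annotated structure is a profile $R$ of reflexive, symmetric relations on its nodes such that, whenever $u\,R^i\,v$,

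- $f^i(u)=f^i(v)$, and
- $\beta^i(u,d)=\beta^i(v,d')$ implies $(u\cdot d)\,R^i\,(v\cdot d')$.

Its *cells* are the connected components of $\bigcup_iR^i$. The pair $(S,R)$ is *graded* if all paths from $v_0$ to a given node have the same length, its *depth*, and $R$ relates only nodes of equal depth. There are then finitely many nodes at each depth.

**Lemma 1.** *An annotated structure with a cover is uniform, and each d-state lies in a cell. Conversely, for every witness $S$ there is a graded witness with a cover whose cells at depth $t$ have size at most $w_S(t)$.*

*Proof.* Induction on the length of histories gives ${\approx^i}\subseteq R^i$, which proves the first claim. For the second, take as nodes the pairs $(v,t)$ such that $v$ is reachable in exactly $t$ rounds. The relations $\approx^i$ of this witness form a cover. Forgetting $t$ maps each cell injectively into a d-state of $S$. ∎

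Fix a graded witness with a cover, $(S,R)$. An *$r$-marked cell* is a cell whose nodes carry additional marks from $\{1,\dots,r\}$. A *homomorphism* between marked cells is a map that preserves labels, marks and every $R^i$. It need not preserve actions or depth. Two marked cells are *equivalent* if there are homomorphisms in both directions. Let $I_r(t)$ be the number of equivalence classes of $r$-marked cells of depth at most $t$. We call $(S,R)$ *repetitive* if $t-I_r(t)$ is unbounded above for every $r$.

### 3.1 Summaries

We will slow a repetitive strategy down by returning to an earlier cell whenever a situation repeats. The players may not see the priorities, so we use marks to record what a return must preserve.

A *segment* of length $\ell\geq 0$ is a sequence $\sigma=\kappa_0\dots\kappa_\ell$ of cells of consecutive depths. Let $\ell\ge1$. The *summary* of $u\in\kappa_\ell$ is the set of pairs $(u_0,p)$ for which there is a path $u_0\dots u_\ell=u$, with $u_j\in\kappa_j$, such that $p$ is the least priority among $u_1,\dots,u_\ell$. Write $[\sigma]$ for $\kappa_\ell$ marked with these summaries.

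A segment is *reduced* if there are no $1\le j<j'\le\ell$ with a homomorphism from $[\kappa_0\dots\kappa_{j'}]$ to $[\kappa_0\dots\kappa_j]$. Prefixes of reduced segments are reduced.

**Lemma 2.** *Let $(S,R)$ be repetitive. For every $b$ there is $H(b)>b$ such that every reduced segment starting at depth at most $b$ ends at depth less than $H(b)$.*

*Proof.* There are finitely many cells of depth at most $b$. So some $r$ bounds the number of possible summaries for each choice of $\kappa_0$. Choose $t$ with $t-I_r(t)>b$. A segment that reaches depth $t$ has more than $I_r(t)$ prefixes of positive length ending at depth at most $t$. Two of them give equivalent marked cells, so the segment is not reduced. Put $H(b)=t$. ∎

Let $\sigma$ be reduced and let $\kappa$ be a cell of the next depth. We define a reduced segment $\sigma*\kappa$ of positive length and a homomorphism
$$\varphi_{\sigma,\kappa}:[\sigma\kappa]\to[\sigma*\kappa].$$
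If $\sigma\kappa$ is reduced, take $\sigma\kappa$ and the identity. Otherwise $[\sigma\kappa]$ has a homomorphism to $[\sigma']$ for some prefix $\sigma'$ of $\sigma$ of positive length. Fix one such prefix and homomorphism.

**Lemma 3.** *Let $(S,R)$ be repetitive. For every nondecreasing unbounded function $g$ there is a witness $S'$ with $w_{S'}(t)\le g(t)$ for all large $t$. For a safety objective there is a finite witness.*

*Proof.* Put $b_0=0$ and $b_{j+1}=H(b_j)$. Let $k_j$ be the largest size of a cell of depth at most $b_{j+1}$. Choose times $0=t_0<t_1<\cdots$ with $g(t_j)\ge k_j$ for $j\ge1$.

*Construction.* The nodes of $S'$ are triples $(t,\sigma,u)$, where $\sigma$ is reduced and $u$ lies in its last cell. Such a node has the action profile and label of $u$. Its $d$-successor is
$$\bigl(t+1,\ \sigma*\kappa,\ \varphi_{\sigma,\kappa}(u\cdot d)\bigr),$$
where $\kappa$ is the cell of $u\cdot d$. When $t+1$ is one of the $t_j$, we also *reset* the segment to its last cell alone. We keep the nodes reachable from $(0,\{v_0\},v_0)$. Homomorphisms preserve labels, so $S'$ is an annotated structure.

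*Uniformity.* Relate $(t,\sigma,u)$ and $(t,\sigma,v)$ for player $i$ when $u\,R^i\,v$. These nodes prescribe the same action to him. If $\beta^i(u,d)=\beta^i(v,d')$, then $u\cdot d$ and $v\cdot d'$ are $R^i$-related and hence lie in the same cell. The two successors in $S'$ therefore use the same segment and the same homomorphism, and are again related. So we have a cover, and $S'$ is uniform.

*Growth.* By Lemma 2 and induction on $j$, all segments used up to time $t_{j+1}$ end at depth at most $b_{j+1}$. For $j\ge1$ and $t_j\le t\le t_{j+1}$, Lemma 1 gives $w_{S'}(t)\le k_j\le g(t)$.

*Acceptance.* Take an infinite path of $S'$ from the initial node, with third components $u_0,u_1,\dots$. For $t_j<t\le t_{j+1}$, let $p_t$ be the least priority among $u_{t_j+1},\dots,u_t$. We claim that $(u_{t_j},p_t)$ belongs to the summary of $u_t$ in the segment at time $t$, taken before any reset. This is immediate for $t=t_j+1$. For the induction step, extend a path that witnesses the claim by the edge from $u_t$ to $u_t\cdot d$. Then use that $\varphi_{\sigma,\kappa}$ preserves summaries and priorities.

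At $t=t_{j+1}$ the claim gives a nonempty path in $S$ from $u_{t_j}$ to $u_{t_{j+1}}$. Its least priority, omitting the first node, is $p_{t_{j+1}}$. Concatenating these paths gives an infinite path of $S$ from $v_0$. On it, as on the given path of $S'$, the least priority seen infinitely often is $\liminf_j p_{t_j}$. This number is even because $S$ is a witness.

*Safety.* Omit the resets and the component $t$. By Lemma 2 the resulting structure is finite. It is uniform by the same argument, and it uses only labels of $S$, all of which are safe. ∎

Counting marked cells now gives the gap.

**Theorem 4 (Gap).** *For every solvable $n$-player game, exactly one of the following holds.*

1. *There is a finite-state winning strategy.*
2. *There is none, but for every nondecreasing unbounded $g$ some witness $S$ has $w_S(t)\le g(t)$ for all large $t$.*
3. *Every witness $S$ satisfies $\liminf_t w_S(t)/\theta_n(t)\ge1$.*

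*Case 2 does not occur for safety objectives.*

*Proof.* The cases exclude one another. Suppose case 3 fails. Then some witness has $w_S(t)\le\eta\,\theta_n(t)$ for a fixed $\eta<1$ and infinitely many $t$. Pass to the graded witness of Lemma 1. Each $R^i$ is reflexive and symmetric, so the number of $r$-marked cells with at most $k$ nodes is, up to isomorphism, at most
$$k\,(r|L|)^k\,2^{nk^2/2}.$$
Along those $t$, this gives $I_r(t)\le t^{\eta^2+o(1)}$ for every fixed $r$. The witness is repetitive, and Lemma 3 applies. ∎

## 4 Computing in D-States

The count above allows one bit for each player and each pair of nodes. We now show that a game can force the players to use almost all of these bits.

### 4.1 Table machines

Fix $n\ge2$, a number $C\ge2$ of *colours*, and a set $[m]=\{1,\dots,m\}$ of *values*. A *table machine* has, for each colour $c$, a modulus $K_c$ and a pointer $p_c\in\{0,\dots,K_c-1\}$. For each player $i$ and colours $c<c'$ it has a table $T^i_{cc'}$. Its entries $T^i_{cc'}(a,a')$, for $0\le a<K_c$ and $0\le a'<K_{c'}$, are nonempty subsets of $[m]^2$. The *current* entry is the one at $(p_c,p_{c'})$. Initially all moduli are $1$ and all entries are $[m]^2$.

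The instructions are as follows.

- $\mathsf{move}(c)$ increments $p_c$ modulo $K_c$.
- $\mathsf{double}(c)$ doubles $K_c$ and $p_c$. The indices $2a$ and $2a+1$ of colour $c$ inherit the entries of $a$.
- $\mathsf{write}(i,c,c',s)$ sets the current entry of $T^i_{cc'}$ to the nonempty set $s$.
- $\mathsf{check}(i,c,c',s)$ is a guard, requiring that entry to be contained in $s$.
- $\mathsf{zero}(c)$ and $\mathsf{nonzero}(c)$ are guards, requiring $p_c=0$ and $p_c\ne0$.

A *program* is a finite directed graph with instructions on its edges, an initial vertex and a set of accepting vertices. A *run* is an infinite path from the initial vertex on which all guards hold. It is *accepting* if it visits accepting vertices infinitely often. It is *sweeping* if, for each $c$, it has arbitrarily late stretches without $\mathsf{double}(c)$ in which $p_c$ takes all $K_c$ values. We write $\Lambda_\ell$ for the sum and $K^*_\ell$ for the maximum of the moduli after $\ell$ instructions.

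### 4.2 The game of a program

The machines $M^i$ and the objective all maintain the same finite hidden state, which includes a program vertex. Whenever Nature has several options, the direction selects one. Observations are blank, and hidden data unchanged, unless we say otherwise.

In the opening round Nature secretly chooses a colour and one of three kinds of play:

- a *data* play, with any value $x\in[m]$ and a flag $h=1$;
- a *ring* play, with any offset $\delta\in\{0,1\}$ and flags $h=o=1$;
- an *audit* play.

Data plays will store the tables, and ring plays will advance the pointers. Audit plays make the players behave in the former as they do in the latter.

The game continues in *steps* of two rounds. In the first round, all players must name the same edge leaving the stored vertex, or the play is lost. The vertex is updated, and Nature sends observations according to the instruction on the edge. In the second round, players who received a question reply. The question "?" must be answered with a bit. Between these rounds, the hidden state also retains the edge and who was asked. Actions that are not called for are ignored.

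**Data plays.** Call a data play *$c$-selected* if it has colour $c$ and $h=1$.

- At $\mathsf{double}(c)$ each player receives a bit. If the play has colour $c$, all receive the same bit, and $h$ is cleared if this bit is $1$. Otherwise the bits are arbitrary.
- At $\mathsf{move}(c)$, if the play has colour $c$, Nature sends "?" to one of the players $1,2$. His reply becomes $h$.
- At $\mathsf{write}(i,c,c',s)$ Nature may send $\triangleleft$ to player $i$ unless the play is $c'$-selected, and may send $\triangleright$ unless it is $c$-selected. If the play is $c$-selected or $c'$-selected, Nature may instead send a pair $(y,y')\in s$ to player $i$ and the colour of the play to all others. Then $x$ becomes $y$ or $y'$, respectively. Nature must take one of these options.
- At $\mathsf{check}(i,c,c',s)$ Nature may do nothing. It may also send player $i$ a *challenge* $(!,y,y')$ with $(y,y')\notin s$, provided the play is $c$-selected with $x=y$ or $c'$-selected with $x=y'$. The play is then won if he replies with its colour, and lost otherwise.

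**Ring plays of colour $c$.**

- At $\mathsf{double}(c)$ player $2$ receives a bit $z'$ and all others a bit $z$. If $\delta=1$, then $(z,z')=(1,0)$. If $\delta=0$, the options are $(0,0)$, $(1,1)$ and $(0,1)$, and the last sets $\delta$ to $1$. Both $h$ and $o$ are cleared if $z=1$. When another colour is doubled, everyone receives $0$.
- At $\mathsf{move}(c)$ players $1$ and $2$ both receive "?". The play is lost if $\delta=1$ and the reply of player $2$ differs from $h$. Then the reply of player $1$ becomes $h$.
- If $o=1$, the play is lost at $\mathsf{zero}(c)$ when $h=0$, and at $\mathsf{nonzero}(c)$ when $h=1$.

**Audit plays of colour $c$.**

- At every doubling, bits are sent as in a data play of colour $c$.
- At $\mathsf{move}(c)$ Nature sends "?" to any subset of $\{1,2\}$. The play is lost if both are asked and disagree.
- At every $\mathsf{write}$ each player independently receives any of the following: blank, $\triangleleft$, $\triangleright$, a pair of values, or a colour.

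Won and lost plays stay in sink states. Any other play is winning if it visits accepting vertices infinitely often. This is a Büchi objective. If all vertices are accepting, it is a safety objective.

### 4.3 Simulation

In a history of colour $c$, the *address* of a player is the number spelled in binary by the bits he received at $\mathsf{double}(c)$, most significant first. The address of the history is that of player $1$. A history is *live* if it is neither won nor lost.

An annotated structure, not necessarily uniform, is *faithful for $\ell$ steps* if the following holds for some initial path of $\ell$ program edges whose guards hold. During these steps, all players name the edges of this path in all live histories. Moreover, a player answers "?" at $\mathsf{move}(c)$ with $1$ if his address is the new value of $p_c$, and with $0$ otherwise.

**Lemma 5.** *If $S$ is faithful for $\ell$ steps, its histories of length $2\ell+1$ have the following properties.*

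(a) *Every history that was never challenged is live. In a live history of colour $c$ and address $a$, the flags, where present, satisfy $h=1\iff a=p_c$ and $o=1\iff a=0$. All players have address $a$, except that player $2$ has address $a+\delta \bmod K_c$ in ring histories. Ring histories exist with every colour, address and offset.*

(b) *We have $(y,y')\in T^i_{cc'}(a,a')$ if and only if there are live data histories $\tau\sim^i\tau'$ whose colour, address and value are $(c,a,y)$ and $(c',a',y')$.*

*Proof.* Both statements hold after the opening round. We proceed by induction.

For (a), a doubling sends a ring history with $(a,\delta)=(a,0)$ to $(2a,0)$, $(2a+1,0)$ or $(2a,1)$, and one with $(a,1)$ to $(2a+1,1)$. This preserves the statements on addresses and existence. The flags remain correct because the pointer is doubled. At a move, faithful replies update $h$ correctly and pass the ring and audit tests. A true guard on a pointer loses no play.

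For (b), fix $i,c,c'$ and call such a pair $(\tau,\tau')$ a *link*. Every link after a step extends a link before it, so it suffices to list the extensions of a link.

At a guard, live data histories receive blank observations and keep their data. At a move, addresses and values do not change. The link survives, since Nature can put the question to a player other than $i$.

At $\mathsf{double}(c)$, either bit can be sent in $\tau$ and matched in $\tau'$. A link at $(a,a')$ thus yields links exactly at $(2a,a')$ and $(2a+1,a')$, with the same values. Doubling $c'$ is symmetric. Doubling another colour preserves the link and its data.

At a write for another player, each history admits $\triangleleft$ or $\triangleright$. Both are invisible to $i$, so the link survives. If a pair is sent in one of the histories, player $i$ observes its colour. He cannot make that observation in the other history, so no new link arises.

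Finally consider $\mathsf{write}(i,e,e',s)$. The two histories can receive a common symbol $\triangleleft$ or $\triangleright$ unless one is $e$-selected and the other is $e'$-selected. Their colours differ, so this is also the only case in which they can receive a common pair. By (a), it is the case in which the link belongs to the entry being written. Other entries are therefore unchanged. A link of the written entry extends to links with exactly the value pairs in $s$. Such a link exists because the entry was nonempty. ∎

**Lemma 6.** *Every accepting run yields a witness $S$ with*
$$w_S(2\ell+1)\le(m+6)\Lambda_\ell+m(K^*_\ell+3).$$

*Proof.* Let the players name the edges of the run, answer "?" faithfully, answer a challenge with the colour of the play, and otherwise play a default action. They keep naming the edges in the sinks. Take as nodes the reachable triples of time, hidden state and address, dropping the address in the sinks. A node determines the actions and, with a direction, the next node. We obtain a faithful annotated structure. By Lemma 5(a), and since challenges are answered correctly, no play is lost. As the run is accepting, all plays are winning.

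We check uniformity. The named edge depends only on time. The reply to "?" depends only on time and on the bits the player received. Suppose $\tau\sim^i\tau'$ end in a challenge $(!,y,y')$ and have different colours. By Lemma 5, $(y,y')$ belongs to the current entry. The guard holds, so $(y,y')\in s$, whereas a challenge requires $(y,y')\notin s$. Hence the colours, and so the replies, agree.

Now count the nodes at time $2\ell$ or $2\ell+1$. Flags are determined by colours and addresses. There are at most $m\Lambda_\ell$ ordinary data nodes. Recording who was asked at a move adds at most $mK^*_\ell$, and challenges add at most $2m$. There are at most $2\Lambda_\ell$ ring nodes, $4\Lambda_\ell$ audit nodes and one sink. Each d-state consists of nodes of a single time, and the resulting bound is nondecreasing in $\ell$. ∎

**Lemma 7.** *Every witness $S$ is faithful along some accepting run. If this run is sweeping, then $w_S(2\ell+1)\ge\Lambda_\ell$.*

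*Proof.* No history of $S$ is lost. Assume that $S$ is faithful for $\ell$ steps. Its live histories of length $2\ell+1$ satisfy:

> $(\ast)$ If $\tau,\tau'$ have the same colour $c$, and the address of player $1$ in $\tau$ equals that of player $2$ in $\tau'$, then there is an audit history $\pi$ of colour $c$ with $\tau\sim^1\pi\sim^2\tau'$.

Indeed, an audit play can give player $1$ his observations from $\tau$ and player $2$ his observations from $\tau'$. The only constraint between the two is that their bits agree at $\mathsf{double}(c)$. This holds because the addresses agree.

Choose a ring history $\gamma(c,a)$ of offset $0$ for each colour and address. By $(\ast)$, every live history of colour $c$ and address $a$ is connected to $\gamma(c,a)$ through $\bigcup_i\sim^i$. A ring history of offset $1$ and address $a$ is also connected to $\gamma(c,a+1\bmod K_c)$. Lemma 5(b) connects the different colours. So all live histories are connected through live histories. The players agree on the next edge in each of them, and uniformity forces them to name the same edge everywhere.

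If this edge carries a false guard on $p_c$, then $\gamma(c,0)$ is lost. If it carries a false $\mathsf{check}$, Lemma 5 gives a link whose two histories admit the same challenge. The challenged player gives the same reply in both, and loses one. Hence any guard on the edge holds.

Suppose the edge carries $\mathsf{move}(c)$. Since the same edge is named everywhere, $(\ast)$ also holds at length $2\ell+2$. In a ring history of offset $1$, player $2$ must reply $h$. By Lemma 5(a) this is the faithful reply, and such histories give him every address. By $(\ast)$ and the audit test, player $1$ replies faithfully wherever he is asked. Apply $(\ast)$ again, with a ring history as $\tau$, to obtain the same for player $2$.

Thus $S$ is faithful for $\ell+1$ steps, and by induction along a whole run. This run is accepting, because ring plays never enter the winning sink.

The $\Lambda_\ell$ histories $\gamma(c,a)$ are connected, so they end in one d-state. Suppose the run is sweeping and two of them end at the same node. They then have the same colour $c$. Extend both by the same directions, choosing the bits $(0,0)$ at each $\mathsf{double}(c)$. Their nodes, and hence their flags, remain equal, while their addresses remain distinct. At some time $p_c$ equals one of these addresses, contradicting Lemma 5(a). ∎

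It remains to run a counter on the tables.

**Theorem 8.** *For every $n\ge2$ and $\varepsilon>0$ there is an $n$-player safety game that has no finite-state winning strategy, but has a witness $S$ with $w_S(t)\le(1+\varepsilon)\theta_n(t)$ for all large $t$.*

*Proof.* Let $m$ be even and $C\ge3$. Use as *digits* the family $\Sigma$ of subsets of $[m]^2$ of size $m^2/2$. Then $\log|\Sigma|\ge m^2-\log(m^2+1)$. No digit contains another, so a program can read a digit by branching on $\mathsf{check}$ guards.

The program first writes the digit zero into all entries, and then works in stages. In a stage it treats all entries of all tables as one counter, and increments this counter until it overflows to zero. An increment scans the tables by nested pointer loops, keeping the carry in the finite control. After each stage one colour is doubled, the colours being taken cyclically. All vertices are accepting.

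The program has a unique run. It is sweeping, and $\Lambda_\ell\to\infty$. By Lemma 7 there is no finite witness.

Any two moduli differ by a factor of at most $2$, so $K^*_\ell\le2\Lambda_\ell/C$. A stage in which the moduli sum to $\Lambda$ has
$$E=\frac n2\Bigl(\Lambda^2-\sum_cK_c^2\Bigr)\ge\frac n2\Bigl(1-\frac2C\Bigr)\Lambda^2$$
entries, and lasts at least $|\Sigma|^E$ steps. For large $t$, consider the last stage completed within $\ell=\lfloor t/2\rfloor$ steps. Then $E\log|\Sigma|\le\log t$ and $\Lambda_\ell\le(1+2/C)\Lambda$. The witness of Lemma 6 therefore satisfies
$$\limsup_t\frac{w_S(t)}{\theta_n(t)}\le\frac{(m+6+2m/C)(1+2/C)}{\sqrt{(1-2/C)\bigl(m^2-\log(m^2+1)\bigr)}}.$$
The right side tends to $1$ as $m$ and $C$ tend to infinity. ∎

## 5 Applications

Other programs give games on either side of the threshold. Other covers give a gap for the memory of the individual players.

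### 5.1 Other growth rates

**Proposition 9.** *Case 2 of Theorem 4 occurs for a two-player Büchi game.*

*Proof.* Take $C=2$ and $m=1$. The initial vertex is not accepting and has a self-loop labelled $\mathsf{zero}(1)$, on which the program may wait. Alternatively, it may double colour $1$, move $p_1$ once around, pass through the only accepting vertex and return. Every accepting run is sweeping and has $\Lambda_\ell\to\infty$, so Lemma 7 excludes finite witnesses. Waiting long enough makes $\Lambda_\ell$ grow as slowly as we wish, and Lemma 6 supplies the witnesses. ∎

**Proposition 10.** *For every rational $\alpha\ge1/2$ there is a two-player safety game in which some witness has growth $O((\log t)^\alpha)$ and every witness has growth $\Omega((\log t)^\alpha)$.*

*Proof.* Write $\alpha=r/q$ with positive integers $r,q$, and take $C=3$, $m=2$. Run the counter of Theorem 8 on the table $T^1_{12}$ alone. At the end of each stage, move $p_3$ once around, double colours $1$ and $2$ each $q$ times, and double colour $3$ exactly $2r$ times. Stage $j$ lasts $2^{\Theta(4^{qj})}$ steps, so $\log t=\Theta(4^{qj})$ during it. Since $2r\ge q$, the moduli sum to $\Theta(4^{rj})=\Theta((\log t)^\alpha)$. The run is unique and sweeping, so Lemmas 6 and 7 apply. ∎

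### 5.2 Private memory

Consider a winning profile of Moore machines, possibly infinite, each reading the observations of one player. Take a witness for it on the tree $D^*$. Put $u\,R^i\,v$ if $u,v$ have the same depth and machine $i$ is in the same state at both. This is a graded cover by equivalence relations.

Given the time, the state of any one machine determines the cell. The cell is thus memory that the players hold in common. Let $\mu_i(\kappa)$ be the number of states of machine $i$ that occur in the cell $\kappa$. Let $P(t)$ be the maximum of $\prod_i\mu_i(\kappa)$ over cells of depth at most $t$. Then $\log P(t)$ counts the bits of private memory of the whole team, with the clock and common memory given for free.

**Theorem 11.** *In case 3 of Theorem 4, every winning profile has $P(t)=\Omega(\log t)$. For every $n\ge2$, some $n$-player safety game in case 3 has a winning profile with $\mu_i(\kappa)=O((\log t)^{1/n})$ for all players $i$ and all cells $\kappa$ of depth at most $t$.*

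*Proof.* Number the $R^i$-classes within a cell. Describe each node of an $r$-marked cell by its tuple of classes, its label and its mark. Two marked cells with the same numbers $\mu_i$ and the same set of descriptions are equivalent: map each node to one with the same description. Hence
$$I_r(t)\le P(t)^n\,2^{r|L|P(t)}.$$
If $\liminf_t P(t)/\log t=0$, the cover is repetitive, and Lemma 3 excludes case 3.

For the second claim we simplify the construction of Section 4. The machine has $n$ colours and a single table, with one bit for each tuple $(a_1,\dots,a_n)$, initially $0$. The instruction $\mathsf{write}(b)$ sets the bit at $(p_1,\dots,p_n)$ to $b$, and the guard $\mathsf{check}(b)$ requires it to equal $b$. There are two kinds of play.

- A data play has no colour. It stores a bit $x$, initially $0$, and flags $h_1,\dots,h_n$, initially $1$. At $\mathsf{double}(c)$, player $c$ alone receives a bit, and $h_c$ is cleared if it is $1$. At $\mathsf{move}(c)$ he alone is asked, and his reply becomes $h_c$. If all flags are set, $\mathsf{write}(b)$ sets $x=b$, and $\mathsf{check}(b)$ loses unless $x=b$.
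- A ring play of colour $c$ is as before, with player $c$ in the role of player $1$ and the cyclically next player, the *helper*, in the role of player $2$. In the opening round everyone except player $c$ is told $c$. Afterwards only these two players receive non-blank observations, and only at $\mathsf{double}(c)$ and $\mathsf{move}(c)$. If $\delta=0$, their replies must agree.

Suppose the players have been faithful so far. By induction, ring histories satisfy Lemma 5(a), and data histories exist for every tuple of addresses. In these, $h_c=1$ exactly when $a_c=p_c$, and $x$ is the table entry. Player $c$ has the same observations in data plays as in ring plays of colour $c$ with the same address. Since $n\ge2$, all histories of a given positive length are connected.

A witness must therefore name one edge everywhere, and a false guard would lose a play. At a move, the rings of offset $1$ force faithful replies from the helper. Those of offset $0$ then force faithful replies from player $c$. So every witness is faithful. Conversely, faithful play along an accepting run is uniform and winning.

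Run the counter of Theorem 8 with binary digits. The last paragraph of the proof of Lemma 7 excludes finite witnesses, so the game is in case 3. A stage lasts at least $2^{K_1\cdots K_n}$ steps, whence every modulus is $O((\log t)^{1/n})$. At any time, player $c$ has at most $K_c+K_{c-1}+n$ possible observation sequences, with indices taken cyclically. Machines that store these sequences meet the bound. ∎

In particular, a solvable safety game without a finite-state solution needs $\log\log t-O(1)$ bits of private memory in total, and this bound cannot be improved.

## 6 Discussion

Between arbitrarily slow growth and $\theta_n(t)$, no growth rate is forced by any $n$-player game with an $\omega$-regular objective. The threshold is the size at which the relations $\approx^i$ within one d-state can hold a counter up to $t$.

Theorem 8 approaches the constant through a sequence of games. We do not know whether a single game attains it. Our constructions also design the observation machines freely. It would be interesting to determine the threshold when these are fixed and only the objective varies. Lemma 3 applies in that setting as well, and gives a larger gap whenever the observations permit substantially fewer inequivalent marked cells of each size.
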